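# An Associative Memory with Exact False Acceptance and Near-Optimal Capacity under Radial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative memory that may decline to answer can make two errors: it can accept a cue it never stored, or fail on a corrupted copy of one it did. We control both without requiring its wells to be isolated. Each memory contributes an inverse-power well with no radius, and a specified law of novel cues, smooth and decaying, contributes a repulsive drift. In the Euclidean norm the field descends a Coulomb energy. For every store, under the continuous-time flow, each memory attracts exactly its prescribed fraction of the novel cues, and almost every other novel cue escapes.

Our main result is that this exactness costs little capacity. Let the memories be drawn independently from any distribution on $\mathbb R^d$, $d\ge3$. Let the corruption density decrease with distance from the source, with a profile that may differ between memories. With $K$ memories and false acceptance $\alpha$, the field's error is at most $4\eta$ above that of the best decoder holding $O(d^3L^2\eta^{-3})(K/\alpha)^{d/(d-1)}$ memories, where $L$ is the logarithmic range of the corruption's size. That decoder knows the data distribution and the corruption profile and need not reject. The field uses neither. For Gaussian noise and non-degenerate product data, it attains the first- and second-order terms of the Shannon limit. For symmetric log-concave noise, a matched norm loses $O(\sqrt d)$ nats at fixed accuracy and exponential load.

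## 1 Introduction

Hopfield networks return a pattern for every input (Hopfield, 1982; Ramsauer et al., 2021). A memory of individual items also needs a second outcome, which says that the input is not among them. The escape and retrieval field (ERF) of Anonymous (2026) supplies this outcome through its dynamics. It places a truncated well at each memory and adds an outward drift, tuned so that the two forces cancel at the edge of every well. A supported cue can be retained, and an unsupported cue can escape.

This balance of forces holds while the wells are disjoint. For random directions, disjointness permits exponentially many memories only when a cue loses less than half of its squared norm. The image stores in that paper operate well beyond this point, and their wells overlap. A memory's share of the novel cues then depends on its neighbours, and retention is no longer guaranteed. Can a sum of wells and a drift fix the false acceptance of every memory in a crowded store? If so, how much capacity must it give up?

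We replace the balance of forces by a balance of flux, which survives overlap. Each memory is a sink of prescribed strength, and the law of novel cues is a source of unit strength. As in gravitational allocation (Nazarov et al., 2007; Chatterjee et al., 2010), conservation of flux fixes the probability of every basin.

Conservation does not say where the basins lie. The wells have infinite range, so exponentially many of them act on each cue, and the drift may be strong along the cue's path. The main work is to show that a basin nevertheless contains the corrupted copies of its own memory, almost up to the load at which every decoder fails.

Our contributions are:

- **Exact false acceptance for every store.** Given a smooth, decaying law of novel cues, memory $i$ accepts exactly a prescribed fraction $a_i$ of them, and almost all unaccepted cues escape (Theorem 1). This adapts a known conservation argument.
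- **Retrieval without isolation.** We bound the error on a randomly drawn memory for every data distribution, every such drift and every fixed placement of the other memories. The corruption enters through an anisotropy factor and a range of sizes (Theorem 2).
- **Near-optimal capacity.** For independent memories and radially decreasing corruption, the field matches the best decoder up to the factor in the abstract (Theorem 3). For random directions, it retrieves a typical cue that has lost any fraction $t<1$ of its squared norm, at the capacity exponent $\frac12\ln(1/t)$ (Proposition 5).

## 2 The flux-balanced field

We first fix the two outcomes of a run, then define the field and state its conservation law. Proofs are in Appendix A.

### 2.1 Basins and decisions

Let $d\ge3$, and let $\|\cdot\|$ be a norm on $\mathbb R^d$ that is $C^1$ away from the origin. We scale it so that the closed ball $B(x,r)$ has volume $r^d$.

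Novel cues follow a law $\mu$ with density $\rho$. We call $\mu$ *admissible* if $\rho$ is $C^1$ and $\rho(x)+\|\nabla\rho(x)\|=O(\|x\|^{-d-1})$. The memories $m_1,\dots,m_K$ receive weights $a_i>0$ with $\alpha=\sum_ia_i<1$. Coincident memories are merged and their weights added.

A run starts at the cue. It *retrieves* $m_i$ if it reaches $m_i$ in finite time, and it *escapes* if it tends to infinity. The *basin* $\mathcal B_i$ is the set of cues whose run retrieves $m_i$.

### 2.2 Field and flow

Runs follow

$$
\dot x=v(x)=\sum_{i=1}^Ka_i\,J(x-m_i)-\int J(x-y)\,\mu(dy),\qquad J(z)=-\frac{z}{\|z\|^d}. \tag{1}
$$

Storing a memory adds one term and changes no other. For the Euclidean norm, $v$ is a positive constant multiple of $-\nabla E$, where

$$
E(x)=-\sum_{i=1}^K\frac{a_i}{\|x-m_i\|^{d-2}}+\int\frac{\mu(dy)}{\|x-y\|^{d-2}}. \tag{2}
$$

If $\mu$ is also rotation invariant about a point $c$, the drift points radially away from $c$, as in the ERF. For a general norm we do not claim that an energy exists.

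### 2.3 Flux balance and escape

**Theorem 1 (each memory holds exactly its share).** *For every admissible $\mu$ and every store of distinct points:*

*(i) $\mu(\mathcal B_i)=a_i$ for every $i$.*

*(ii) There is $U<\infty$ such that every run reaching $\{\|x\|\ge U\}$ escapes. For $\mu$-almost every cue, the run retrieves a memory or reaches this set in finite time.*

A novel cue is therefore accepted with probability exactly $\alpha$, and spurious attractors receive probability zero. Adding a memory moves the other basins but leaves their probabilities unchanged, as long as the total weight stays below one.

## 3 Retrieval and capacity

From now on $a_i=\alpha/K$. A source $m$ is drawn from an arbitrary law $P$, and its cue $X$ has density $q(\cdot\mid m)$. Write $r=\|X-m\|$. An *error* occurs unless the run from $X$ retrieves $m$ and no other stored item equals $m$. Proofs are in Appendix B.

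### 3.1 Retrieval without isolation

Choose $D\ge1$ and $0<r_-\le r_+$, and define

$$
\mathcal T=\{\,r_-\le r\le r_+,\ \ q(X\mid m)\,r^d\le D\,\},\qquad L=1+\ln(r_+/r_-). \tag{3}
$$

The constant $D$ measures anisotropy. If $q(x\mid m)$ is a nonincreasing function of $\|x-m\|$, possibly a different one for each $m$, then $q(X\mid m)r^d\le\int_{B(m,r)}q\le1$, and we may take $D=1$. Noise that is radial for a nonsmooth norm, such as Laplace or uniform noise, is covered with $D=e$: approximate its unit ball within a factor $1+1/d$ by a smooth one.

Crowding is measured by the chance that a fresh item is almost as close to the cue as the source:

$$
\Pi=P\big(B(X,\kappa r)\big),\qquad\kappa=1+1/d .
$$

**Theorem 2 (an uncrowded cue returns to its source).** *Let $\mu$ be admissible. Fix any $K-1$ memories and draw the remaining one, $m$, from $P$. For every $p>0$,*

$$
\Pr(\mathrm{error})\le\Pr(\mathcal T^c\text{ or }\Pi>p)+1000\,d^2DL\,(K/\alpha)^{d/(d-1)}\,p. \tag{4}
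$$

The law $\mu$ need not be related to $P$. The bound holds for all $P$ and $q$ at once, because neither appears in Eq. (1).

The proof follows the ball centred at the current state and passing through the source. While the run is deflected only slightly, this ball stays inside $B(X,\kappa r)$, so it has $P$-measure at most $p$. Any fixed point of space can play this role for at most a fraction $p$ of the sources. Since the flow never compresses volume, the competing forces are diluted by the same factor.

### 3.2 Comparison with the best decoder

Draw the whole store independently from $P$, and choose the source uniformly from it. Let $\mathrm{err}(K)$ be the field's error probability. Let $\mathrm{err}^*(K)$ be the smallest error with which any decoder names the source, given the store, $P$ and $q$. This decoder has no constraint on false acceptance. The information density is

$$
\iota=\ln\frac{q(X\mid m)}{\rho_P(X)},\qquad\rho_P(x)=\int q(x\mid m')\,P(dm').
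$$

**Theorem 3 (exact rejection costs little capacity).** *Let $\mu$ be admissible, let $\eta\in(0,1)$, and suppose $\Pr(\mathcal T)\ge1-\eta$. Set*

$$
\Delta=\ln\big(15000\,d^3D^2L^2\eta^{-3}\big),\qquad\gamma=\frac d{d-1}\ln\frac K\alpha+\Delta .
$$

*Then, for every $K'$,*

$$
\mathrm{err}(K)\le\Pr(\iota<\gamma+\ln\eta)+3\eta,\qquad\mathrm{err}^*(K')\ge\Pr\big(\iota\le\ln(\eta K')\big)-\eta. \tag{5}
$$

*In particular, $\mathrm{err}(K)\le\mathrm{err}^*(K')+4\eta$ whenever $\ln K'\ge\gamma$.*

The second inequality in Eq. (5) is the standard converse of Verdú & Han (1994). For fixed $\alpha$ and $\eta$, polynomially bounded $D$ and $L$, and $\ln K=O(d\ln d)$, the theorem puts the field within a polynomial factor of the best possible number of memories.

**Corollary 4 (the Shannon limit).** *Let $\mu$ be admissible.*

*(i) Let $X\sim\mathcal N(m,\sigma(m)^2I)$ with $0<\sigma_-\le\sigma(m)\le\sigma_+$, and use the Euclidean norm. For every $P$, Theorem 3 holds with $D=1$ and $L\le3+\ln\frac{\sigma_+}{\eta\sigma_-}$.*

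*(ii) Suppose also that $\sigma$ is constant and that the coordinates of $m$ are i.i.d. from a fixed law. Let the information density of one coordinate have mean $I>0$, variance $V>0$ and finite third absolute moment. Fix $\alpha,\varepsilon\in(0,1)$, and let $z_\varepsilon$ be the standard normal $\varepsilon$-quantile. There is a constant $C$ such that, for large $d$,*

$$
\ln K\le dI+\sqrt{dV}\,z_\varepsilon-C\ln d\ \Longrightarrow\ \mathrm{err}(K)\le\varepsilon,
$$

$$
\ln K\ge dI+\sqrt{dV}\,z_\varepsilon+C\ln d\ \Longrightarrow\ \mathrm{err}^*(K)>\varepsilon .
$$

*(iii) Let $X=m+Z$, where $Z$ is independent of $m$ and has a symmetric log-concave density. There is a norm, depending only on that density and $\eta$, for which Theorem 3 holds for every $P$ with $\Delta=O(\sqrt{d/\eta})$.*

Part (i) lets every memory have its own noise level. The wells are identical, and no radius is fitted.

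### 3.3 Missing coordinates and random directions

Masking has no density, so it needs a separate statement. We use the random-direction model of Anonymous (2026), with the reference point at the origin and memories normalised to the Euclidean unit sphere.

Fix $\theta\in(0,\pi/2)$ and $t=\sin^2\theta$. A masked cue that loses at most the fraction $t$ of its squared norm lies within angle $\theta$ of its source. Before a run, rescale the cue to an independent random length $\lambda$, with a smooth density supported where

$$
\cos\theta\le1/\lambda\le\cos\theta+\sin\theta/\sqrt d .
$$

Let $\mu$ be the law of a uniformly directed cue after this rescaling. It is admissible.

**Proposition 5 (capacity at every tolerance).** *Let the memories be independent and uniform on the sphere. Let the cue be any random vector within angle $\theta$ of its source such that the pair is independent of the other memories. Then each memory accepts a uniformly directed novel cue with probability exactly $\alpha/K$, and*

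$$
\Pr(\mathrm{error})\le21\,d\,(K/\alpha)\,t^{(d-2)/2}.
$$

*If the cue is uniform on the spherical cap of angle $\theta$, every decoder succeeds with probability at most $\sqrt{2\pi d}\;t^{-(d-1)/2}/K$.*

The capacity exponent is thus $\frac12\ln(1/t)$ for every $t<1$. The isolation certificate for the ERF gives the smaller exponent $\frac14\ln\frac1{4t(1-t)}$, and only for $t<\frac12$. The criteria differ: isolation protects every cue near every memory simultaneously, whereas Proposition 5 bounds the error probability of a given cue.

## 4 Discussion

**What flux balance provides.** A sum of identical wells and one drift can fix each memory's false acceptance in every store. Under radial noise, it also retrieves independently drawn memories nearly as well as any decoder. Overlap is therefore no obstacle to either guarantee.

**What the field must be given.** Exactness is relative to $\mu$, and we do not estimate $\mu$ from the store. Suppose novel cues instead follow a law $\nu$ with $d\nu/d\mu\le M$ outside a set of $\nu$-probability $\eta$. False acceptance is then at most $M\alpha+\eta$. Since Theorem 3 holds for every admissible $\mu$, one can compensate by replacing $\alpha$ with $\alpha/M$.

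**What remains open.** The results concern a continuous-time flow with singular wells of unbounded support. We do not analyse discretisation and report no experiments. The constants make Theorems 2 and 3 uninformative for a few thousand memories. Strongly anisotropic corruption pays through $D$, and masking is covered only for random directions.

## A Proofs for Section 2

Write $\Phi_t$ for the flow and $|S|$ for volume. We use $\nabla\|z\|\cdot z=\|z\|$ and $|\nabla\|z\|\cdot w|\le\|w\|$, together with

$$
\|J(z)\|=\|z\|^{1-d},\qquad\int_{B(0,T)}\|z\|^{1-d}\,dz=d\cdot T. \tag{6}
$$

### A.1 Divergence, capture and the far field

**Divergence.** Euler's identity gives $\operatorname{div}J=0$ away from the origin. The outward flux of $J$ through $\partial B(0,s)$ is $-s^{-d}\cdot d\,|B(0,s)|=-d$. Hence $\operatorname{div}J=-d\,\delta_0$.

For admissible $\mu$, the convolution $J*\rho$ is bounded and $C^1$, since derivatives may be placed on $\rho$. Away from the memories, $\operatorname{div}v=d\cdot\rho$, and Liouville's formula gives

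$$
\det D\Phi_t(x)=\exp\Big(d\int_0^t\rho(\Phi_sx)\,ds\Big)\ge1\qquad(t\ge0). \tag{7}
$$

**Capture.** Near $m_i$, the field is $a_iJ(x-m_i)$ plus a bounded term. There are therefore disjoint small balls $C_i$, centred at the memories, on which $\frac{d}{dt}\|x-m_i\|\le-1$. A run entering $C_i$ retrieves $m_i$. The field is bounded outside these balls, so a run that retrieves nothing exists for all positive time.

**The far field.** Let $s=\|x\|\to\infty$. We claim that $J*\rho(x)=J(x)+o(s^{1-d})$.

For $\|y\|\le s/2$, the quantity $s^{d-1}\|J(x-y)-J(x)\|$ is bounded, and it tends to zero for fixed $y$. Dominated convergence handles this region. Among the points with $\|y\|>s/2$, those in $B(x,s)$ contribute $O(s^{-d})$ to $J*\rho(x)$, by Eq. (6) and the decay of $\rho$. The remaining terms are at most $2s^{1-d}\mu(\|y\|>s/2)$. This proves the claim.

Thus $v(x)=(1-\alpha)x/s^d+o(s^{1-d})$. For some $U$, chosen so that $\{\|x\|<U\}$ contains every $C_i$,

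$$
\frac d{dt}\|x\|\ge\frac{1-\alpha}2\,\|x\|^{1-d}\qquad\text{whenever }\|x\|\ge U .
$$

Every run reaching this set escapes. In particular, all basins lie in $B(0,U)$.

### A.2 Proof of Theorem 1

*(ii) Retrieval or escape.* Let $N$ be the set of cues whose run exists for all positive time and stays in $\{\|x\|<U\}$. It has finite volume, and $\Phi_1$ maps it injectively into itself. By Eq. (7),

$$
|N|\ge|\Phi_1(N)|=\int_N\exp\Big(d\int_0^1\rho(\Phi_sx)\,ds\Big)dx .
$$

The exponent therefore vanishes almost everywhere on $N$. By continuity at $s=0$, so does $\rho$. Hence $\mu(N)=0$.

*(i) The mass of a basin.* A backward run from $y\in\partial C_i$ cannot enter any $C_j$ and cannot reach $\{\|x\|\ge U\}$. It therefore exists for all time. The map $(y,t)\mapsto\Phi_{-t}(y)$ is a bijection from $\partial C_i\times(0,\infty)$ onto $\mathcal B_i\setminus C_i$. With $n$ the outward unit normal, its Jacobian is

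$$
|v(y)\cdot n(y)|\,j_t(y),\qquad j_t(y)=\exp\Big(-d\int_0^t\rho(\Phi_{-s}y)\,ds\Big).
$$

The basin has finite volume, so $\int_0^\infty j_t(y)\,dt<\infty$ for almost every $y$. Since $j_t(y)$ is nonincreasing, it tends to zero. Using $\partial_tj_t=-d\cdot\rho(\Phi_{-t}y)\,j_t$, we obtain

$$
\mu(\mathcal B_i\setminus C_i)=\int_{\partial C_i}|v\cdot n|\int_0^\infty\rho(\Phi_{-t}y)\,j_t(y)\,dt\,dS(y)=\frac1d\int_{\partial C_i}|v\cdot n|\,dS .
$$

The field points inward on $\partial C_i$, so the divergence theorem evaluates the right side as $a_i-\mu(C_i)$. □

## B Proofs for Section 3

Put $A=K/\alpha$ and multiply the field by $A$, which only rescales time. With $m$ the source, the flow becomes $\dot x=J(x-m)+F(x)$, where

$$
\|F(x)\|\le\int\|x-y\|^{1-d}\,\omega(dy),\qquad\omega=\sum_{\text{other memories}}\delta_{m_j}+A\mu. \tag{8}
$$

The total mass of $\omega$ is at most $2A$. We use $\kappa^d\le e$ and $\kappa\le4/3$ throughout.

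### B.1 Nested balls along a run

For a run from $x_0$, write $r_t=\|x_t-m\|$, and define its *deflection* by

$$
\delta(t)=\int_0^t\|F(x_s)\|\,ds .
$$

Let $\tau$ be the first time at which $\delta=r_0/(2d)$, or the end of the run if there is no such time.

**Lemma 6 (a slightly deflected run retrieves its source).** *For $t<\tau$,*

$$
r_t+\int_0^tr_s^{1-d}\,ds\le r_0+\delta(t),\qquad\|x_t-x_0\|+r_t\le\kappa r_0. \tag{9}
$$

*Consequently $B(x_t,r_t)\subset B(x_0,\kappa r_0)$. Moreover, $\tau\le3r_0^d/d$. If $\delta(\tau)<r_0/(2d)$ and $B(x_0,\kappa r_0)$ contains no other memory, the run retrieves $m$.*

*Proof.* We have $\dot r\le-r^{1-d}+\|F\|$ and $\|\dot x\|\le r^{1-d}+\|F\|$. Integrating the first inequality gives the first part of Eq. (9). Adding the two and integrating gives $\|x_t-x_0\|+r_t\le r_0+2\delta(t)\le\kappa r_0$.

Next, $(r^d)'\le-d+d\,r^{d-1}\|F\|$ and $r_t\le\kappa r_0$. Thus

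$$
0\le r_t^d\le r_0^d-d\cdot t+\tfrac e2\,r_0^d,
$$

which bounds $\tau$.

If $\delta(\tau)<r_0/(2d)$, the run ends at the finite time $\tau$. By Section A.1 it ends at a memory, and by Eq. (9) that memory lies in $B(x_0,\kappa r_0)$. □

### B.2 Proof of Theorem 2

**Uncrowded positions.** For each possible source $m$, define

$$
Y(m)=\big\{x:\ P\big(B(x,\|x-m\|)\big)\le p\big\}.
$$

For fixed $x$, the quantity $P(B(x,\|x-m\|))$ is the distribution function of $\|x-m\|$, $m\sim P$, evaluated at that same variable. It is at most $p$ with probability at most $p$. By Tonelli's theorem, every nonnegative $h$ that does not depend on $m$ satisfies

$$
\mathbb E_m\int_{Y(m)}h(x)\,dx\le p\int h(x)\,dx. \tag{10}
$$

If the cue has $\Pi\le p$, Lemma 6 shows that $x_t\in Y(m)$ for every $t<\tau$.

**Shells.** Cover $[r_-,r_+]$ by the intervals $(R/\kappa,R]$, with $R=r_+\kappa^{-k}$ and $k=0,1,\dots$ Since $\ln\kappa\ge1/(2d)$, at most $2dL$ intervals are needed. Fix one of them.

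Let $G(m)$ be the set of cues that satisfy $\mathcal T$ and $\Pi\le p$ and have $r_0\in(R/\kappa,R]$. On $G(m)$,

$$
q(x_0\mid m)\le eD\,R^{-d},\qquad\tau\le3R^d/d,\qquad r_0>3R/4. \tag{11}
$$

We bound the probability that $X\in G(m)$ and an error occurs.

**Other memories in the initial ball.** Fix another memory $m_j$. Apply Eq. (10) to the indicator of $B(m_j,\kappa R)$. With Eq. (11), this gives

$$
\Pr\big(X\in G(m),\ m_j\in B(X,\kappa r_0)\big)\le eD\,R^{-d}\,p\,(\kappa R)^d\le e^2Dp .
$$

The union over the other memories has probability at most $e^2DKp$. This event includes any coincidence between $m$ and another memory.

**Distant forces.** Set $T=(32A)^{1/(d-1)}R$ and split Eq. (8) at distance $T$:

$$
\|F(x)\|\le h(x)+2A\,T^{1-d},\qquad h(x)=\int_{\|x-y\|\le T}\|x-y\|^{1-d}\,\omega(dy).
$$

Up to time $\tau$, the constant term contributes at most

$$
2A\,T^{1-d}\cdot\frac{3R^d}d=\frac{3R}{16d}<\frac{r_0}{4d}
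$$

to the deflection.

**Nearby forces.** The function $h$ does not depend on $m$, and $\int h\le2A\,d\,T$ by Eq. (6).

Fix $m$ and $t$. The map $\Phi_t$ sends $\{x_0\in G(m):\tau>t\}$ injectively into $Y(m)$, with Jacobian at least one by Eq. (7). Hence

$$
\int_{G(m)\cap\{\tau>t\}}q(x_0\mid m)\,h(\Phi_tx_0)\,dx_0\le eD\,R^{-d}\int_{Y(m)}h(x)\,dx .
$$

The right side no longer involves the flow. Integrate over $0\le t\le3R^d/d$, average over $m$, and apply Eq. (10):

$$
\mathbb E\Big[\mathbf 1\{X\in G(m)\}\int_0^\tau h(x_t)\,dt\Big]\le\frac{3eD}d\cdot p\cdot2A\,d\,T=6e\,DAT\,p .
$$

By Markov's inequality, the probability that $X\in G(m)$ and $\int_0^\tau h(x_t)\,dt\ge3R/(16d)$ is at most

$$
32e\,d\,DA\,(32A)^{1/(d-1)}\,p\le493\,d\,D\,A^{d/(d-1)}\,p .
$$

**Conclusion.** Outside the two exceptional events, $\delta(\tau)<r_0/(2d)$ and the initial ball contains no other memory. Lemma 6 then gives retrieval.

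Since $e^2K\le3\,d\,A^{d/(d-1)}$, one shell contributes at most $496\,d\,D\,A^{d/(d-1)}p$. Summing over at most $2dL$ shells proves Eq. (4). □

### B.3 Proof of Theorem 3

**The field.** For each shell of Section B.2, the function

$$
f_R(x)=\frac{P(B(x,\kappa R))}{(\kappa R)^d}
$$

is a probability density. The cue has density $\rho_P$, so $\mathbb E[f_R(X)/\rho_P(X)]\le1$. By Markov's inequality and a union bound, with probability at least $1-\eta$,

$$
f_R(X)\le\frac{2dL}\eta\,\rho_P(X)\qquad\text{for every shell.}
$$

Suppose this event and $\mathcal T$ both hold, and take the shell containing $r$. Then

$$
\Pi\le(\kappa R)^df_R(X)\le e^2r^d\,\frac{2dL}\eta\,\rho_P(X)\le\frac{15\,dDL}\eta\,e^{-\iota}.
$$

Condition on the other memories and apply Theorem 2 with

$$
p=\frac\eta{1000\,d^2DL\,A^{d/(d-1)}} .
$$

On the two events above, $\Pi>p$ forces $\iota<\gamma+\ln\eta$. Each event fails with probability at most $\eta$, and the last term of Eq. (4) equals $\eta$. This proves the first inequality in Eq. (5).

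**The converse.** Condition on any randomness used by the decoder. Let $S_1,\dots,S_{K'}$ be its disjoint decision regions, which depend on the store. Then

$$
\Pr\big(\text{correct},\ \iota\le\ln(\eta K')\big)\le\frac1{K'}\,\mathbb E\sum_i\int_{S_i}\eta K'\rho_P(x)\,dx\le\eta .
$$

This gives the second inequality. If $\ln K'\ge\gamma$, the two inequalities combine to give the last claim. □

### B.4 Proof of Corollary 4

*(i) Gaussian noise.* The density is radially decreasing, so $D=1$. For a standard Gaussian vector $Z$ and the usual Euclidean length,

$$
\Pr\big(\|Z\|^2>2d/\eta\big)\le\eta/2,\qquad\Pr\big(\|Z\|\le u\sqrt d\big)\le(eu^2)^{d/2}.
$$

The first bound is Markov's inequality. The second multiplies the maximum density by the volume of the ball, which is at most $(2\pi eu^2)^{d/2}$.

Up to the common scaling of the norm, take $r_+=\sigma_+\sqrt{2d/\eta}$ and $r_-=\sigma_-\sqrt{d/e}\,(\eta/2)^{1/d}$. These give $\Pr(\mathcal T)\ge1-\eta$ and the stated bound on $L$.

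*(ii) Product data.* Take $\eta=d^{-1/2}$, so that $\Delta=O(\ln d)$. For $\ln K=O(d)$ we then have $\gamma=\ln K+O(\ln d)$. The Berry–Esseen theorem bounds the distance between the distribution function of $(\iota-dI)/\sqrt{dV}$ and the standard normal one by $O(d^{-1/2})$. Substituting into Eq. (5) gives both implications. The $O(d^{-1/2})$ errors in probability cost only $O(1)$ further nats.

*(iii) Log-concave noise.* Let $f$ be the density of $Z$ and $H$ its entropy. Every log-concave density on $\mathbb R^d$ satisfies $\operatorname{Var}(\ln f(Z))\le d$ (Fradelizi et al., 2016). With $u=\sqrt{2d/\eta}$, Chebyshev's inequality gives

$$
e^{-H-u}\le f(Z)\le e^{-H+u}\qquad\text{with probability at least }1-\eta/2 .
$$

The closure $S$ of $\{f\ge e^{-H-u}\}$ is a symmetric convex body of volume at most $e^{H+u}$. Choose a smooth norm and $r_+$ with $S\subset B(0,r_+)\subset\kappa S$. Then $r_+^d\le e^{H+u+1}$. On the displayed event, $r\le r_+$ and $f(Z)r^d\le D:=e^{2u+1}$.

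Set $r_-=(\eta/2D)^{1/d}r_+$. The probability that this event holds and $r<r_-$ is at most $e^{-H+u}r_-^d\le\eta/2$. Hence $\Pr(\mathcal T)\ge1-\eta$ with $L=1+d^{-1}\ln(2D/\eta)$, and $\Delta=O(\sqrt{d/\eta})$. □

### B.5 Proof of Proposition 5

Exact false acceptance follows from Theorem 1. Rescaling the norm only rescales time, so we use the usual Euclidean length. Lemma 6 is unaffected.

Newton's shell theorem gives two facts. The drift in $F$ has magnitude at most $A\|x\|^{1-d}$. For $m_j$ uniform on the unit sphere, $\mathbb E\|x_0-m_j\|^{2-d}\le\|x_0\|^{2-d}$.

Since $\|x_0\|=\lambda$ and the angle to the source is at most $\theta$,

$$
\frac{r_0^2}{\lambda^2}\le1-\frac{2\cos\theta}\lambda+\frac1{\lambda^2}=t+\Big(\frac1\lambda-\cos\theta\Big)^2\le\kappa t .
$$

Define

$$
\Gamma=\sum_{\text{other memories}}\Big(\frac{\kappa r_0}{\|x_0-m_j\|}\Big)^{d-2}+A\Big(\frac{\kappa r_0}{\|x_0\|}\Big)^{d-2}.
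$$

By independence and the bounds above, $\mathbb E\,\Gamma\le2e^{3/2}A\,t^{(d-2)/2}$.

Suppose $\Gamma<1/(2d+1)$. Then the origin and all other memories lie outside $B(x_0,\kappa r_0)$. For any such point $y$ and any $s<\tau$, Eq. (9) gives

$$
\frac{r_s}{\|x_s-y\|}\le\frac{r_s}{\|x_0-y\|-\kappa r_0+r_s}\le\frac{\kappa r_0}{\|x_0-y\|}<1 .
$$

Hence $\|F(x_s)\|\le\Gamma r_s^{1-d}$. The first part of Eq. (9) now yields $\delta(\tau)\le\Gamma(r_0+\delta(\tau))$, so $\delta(\tau)<r_0/(2d)$. The run retrieves its source by Lemma 6.

Markov's inequality bounds the error probability by $(2d+1)\,\mathbb E\,\Gamma\le21\,d\,A\,t^{(d-2)/2}$.

For the converse, let $b$ be the normalised measure of a cap of angle $\theta$. The cue has density at most $1/b$ with respect to the uniform law. Summing over disjoint decision regions bounds the success probability by $1/(Kb)$. Finally, $b\ge t^{(d-1)/2}/\sqrt{2\pi d}$ (Anonymous, 2026, Lemma 9(ii)). □

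## C Related work

**Associative memories and rejection.** The idea of rejecting by escape under a shared drift comes from Anonymous (2026). Moriai et al. (2025) instead add a rejection attractor to a modern Hopfield network, without a formula for false acceptance or a capacity bound. Khazem (2026) controls false acceptance through thresholds calibrated on data. Coulomb wells, and their freedom from spurious minima, go back to Bachmann et al. (1987) and Dembo & Zeitouni (1987). Lucibello & Mézard (2024) derive capacity exponents and typical basin sizes of modern Hopfield networks by statistical mechanics, for ensembles such as Gaussian and spherical patterns and without rejection. Theorem 3 is non-asymptotic, allows every data distribution, and includes rejection.

**Transport by flux.** Equal basin volumes are the defining property of gravitational allocation (Nazarov et al., 2007; Chatterjee et al., 2010; Holden et al., 2021), which is related to the construction of Dacorogna & Moser (1990). Xu et al. (2022) use Coulomb fields for generation. Lee et al. (2026, Proposition 2) prove that the Coulomb flow between a smooth source and a singular target of equal mass transports one to the other. Theorem 1 is an unbalanced version of this principle, in which the excess mass escapes, and its proof follows the same Liouville argument. Those results describe basin masses and transport distances. Theorem 2 concerns whether a corrupted item returns to its own source. Bounding an integral along trajectories by bounded compression is a standard device (Crippa & De Lellis, 2008). To our knowledge, its combination with the nested balls of Lemma 6 and the averaging in Eq. (10) is new.

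**Coding limits.** The benchmarks are classical. The spherical exponent is due to Shannon (1959), and the converse to Verdú & Han (1994). The second-order expansion and the use of pairwise error probabilities such as $\Pi$ follow Polyanskiy et al. (2010). A static likelihood-ratio decoder attains these limits when $P$ and $q$ are known. The result here is that one additive field approaches them given only the norm and an admissible law of novel cues, while giving every memory exactly its prescribed share of those cues.
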